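# SHARP STIFFNESS EXPONENTS FOR THE LINEAR SYSTEMS OF ADDITIVE LOBATTO RUNGE–KUTTA METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the simplified Newton systems of additive (SPARK) methods that combine the $s$-stage Lobatto IIIA, IIIB, IIIC, and IIID coefficients. The mass matrix is symmetric positive definite, and the Jacobian of each term is dissipative. We ask how many products with the Jacobians, and solves with linear combinations of them and the mass matrix, are needed in the worst case to halve the error at stiffness $\Lambda$. All fifteen combinations are classified for every $s\ge2$. For any two of IIIA, IIIB, and IIIC we construct an iteration with $s$ independent decompositions whose convergence factor is at most $11/13$, whatever $s$ and $\Lambda$. For fixed $s$, these three methods together need $\Theta(\Lambda)$ operations. Up to a factor $\log\Lambda$, the pair IIIC–IIID needs $\Lambda$ operations, and the pairs IIIA–IIID and IIIB–IIID need $\Lambda^{2s-3}$. Three or more methods including IIID can give a singular system. The lower bounds allow complex shifts, any number of decompositions, and Krylov acceleration.

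**Key words.** additive Runge–Kutta methods, Bessel polynomials, Lobatto methods, lower bounds, preconditioning, stiffness, W-transformation

**AMS subject classifications.** 65F08, 65F10, 65L04, 65L06, 65Y20

## 1. Introduction.

Jay [6], extending work with Braconnier [7], preconditions the simplified Newton systems of an $s$-stage implicit Runge–Kutta method with at most $s$ independent decompositions, each of the dimension of the differential system. One motivation is the class of super partitioned additive Runge–Kutta (SPARK) methods [5]. These treat different terms of the equation with different Lobatto matrices, which cannot be diagonalized simultaneously. It is noted in [6, section 6] that the approach extends to them. In this article we determine how effective any such extension can be when all terms are stiff and dissipative. Exactly three combinations of two or more A-stable Lobatto families among IIIA, IIIB, IIIC, IIID can be solved at a cost independent of stiffness. For each of the others we either find the exact exponent with which the cost grows or show that the system can be singular.

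In section 2 we define the cost, state the classification, and discuss earlier work. In section 3 we show that every $s$-stage system reduces to the two-stage system perturbed by a contraction. In section 4 we construct the stiffness-independent iterations. Section 5 gives upper bounds and singular examples for the remaining combinations. The lower bounds are proved in section 6.

## 2. The linear systems and their cost.

We consider the $n$-dimensional system
$$My'=\sum_{m\in\mathcal M}F_m(t,y),\qquad \emptyset\ne\mathcal M\subset\{A,B,C,D\}.$$
The term $F_m$ is treated with the matrix $A^{(m)}$ of the $s$-stage Lobatto III$m$ method, $s\geq2$. As in [6], IIID is the average of IIIC and IIIC\*. We leave out IIIC\* itself, which is not A-stable. The simplified Newton matrix is $I_s\otimes M-h\sum_mA^{(m)}\otimes J_m$.

We assume that $M$ is symmetric positive definite and that $J_m+J_m^T\le0$ for each $m$. The $J_m$ need not commute. This covers splittings into diffusion, skew-symmetric convection, and damping. It does not cover the position–momentum partition of a Hamiltonian system. We put
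$$\nu:=s-1,\qquad T_m:=-\frac h{2\nu}M^{-1/2}J_mM^{-1/2},\qquad T:=\sum_mT_m,$$
with $T_m:=0$ for $m\notin\mathcal M$. Each $T_m$ is *accretive*, that is, $\operatorname{Re}\langle T_mv,v\rangle\ge0$ for all $v$. The *stiffness* is a bound $\Lambda\ge2$ on the norms $\|T_m\|$.

Let $W$ be the matrix of the W-transformation [4, section IV.5], with its last column scaled so that $W^T\operatorname{diag}(b)W=I_s$, where $b$ is the weight vector. The linear system becomes
$$Kx=f,\qquad K:=I+2\nu\sum_m(W^{-1}A^{(m)}W)\otimes T_m. \tag{1}$$
Norms are Euclidean, which corresponds to the norm given by $\operatorname{diag}(b)\otimes M$ on the stages. The constants $c,C>0$, and those hidden in $\lesssim$, $\asymp$, and $O(\cdot)$, depend only on $s$ unless stated otherwise.

DEFINITION 2.1. *A* shifted matrix *is an expression $\gamma_0I+\sum_m\gamma_mT_m$ with complex coefficients such that $\gamma_0+\sum_m\gamma_mz_m\ne0$ for all purely imaginary $z_m$ with $|z_m|\le\Lambda$.*

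*An* algorithm *fixes a finite list of shifted matrices, of any length, with coefficients independent of the data $T_m,f$. Starting from the $s$ blocks of $f$, it forms new $n$-vectors by linear combinations, which are free, and by* operations. *An operation is a product with some $T_m$ or a solve with a listed matrix. The choice of operations and the scalars in the linear combinations may depend on the data in any way. The output $\hat x$ consists of $s$ of the vectors formed.*

The condition on the coefficients only says that the solve is defined for all skew-symmetric data of stiffness $\Lambda$. Richardson and GMRES iterations with the preconditioner of [6] are algorithms in this sense. Decompositions of coupled block matrices, or of products of Jacobians, are not allowed.

Let $N(\Lambda)$ be the least number of operations with which some algorithm achieves $\|\hat x-x\|\le\frac12\|x\|$ for all $n$, all real $f$, and all real accretive $T_m$ of norm at most $\Lambda$.

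THEOREM 2.2. *For every $s\ge2$ the classification in Table 1 holds.*

TABLE 1. *Worst-case cost of (1) for accretive data.*

| Methods combined | Matrix $K$ | Cost |
|---|---|---|
| A; B; C; D; AB; AC; BC | always regular | $N(\Lambda)\lesssim1$, with at most $s$ shifted matrices |
| ABC | always regular | $N(\Lambda)\asymp\Lambda$ |
| CD | always regular | $\Lambda\lesssim N(\Lambda)\lesssim\Lambda\log\Lambda$ |
| AD; BD | always regular | $\Lambda^{2s-3}\lesssim N(\Lambda)\lesssim\Lambda^{2s-3}\log\Lambda$ |
| ABD; ACD; BCD; ABCD | singular for some skew-symmetric data | — |

The theorem follows from Theorems 4.1, 5.1, 5.3, and 6.1, together with the classical case of a single method. In that case, triangularizing the coefficient matrix solves (1) exactly with $s$ shifted matrices; see Butcher [1].

For a single method and a dissipative Jacobian, Southworth, Krzysik, Pazner, and De Sterck [14] prove stiffness-independent condition numbers using real shifts. Their reduction uses the fact that all blocks commute. We know of no earlier convergence bound for additive Lobatto systems with general $s$ that is uniform over noncommuting stiff terms. Lower bounds for linear systems accessed through matrix–vector products are given by Nemirovsky [10] and by Dereziński, Epperly, and Meyer [2]. They do not apply here, since shifted solves make the first row of Table 1 independent of $\Lambda$.

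## 3. Reduction to two stages.

By the formulas in [6, (7) and Table 1], $K$ is block tridiagonal. With $\beta:=\sqrt{\nu/(2\nu-1)}$, its blocks are
$$K_{11}=I+\nu T,\qquad K_{jj}=I\quad(2\le j\le\nu),\qquad K_{j+1,j}=-K_{j,j+1}=\frac{\nu T}{\sqrt{4j^2-1}}\quad(1\le j<\nu),$$
$$K_{\nu s}=-\beta(T-T_A),\qquad K_{s\nu}=\beta(T-T_B),\qquad K_{ss}=I+T_C.$$

Let $\mathbb H$ be the closed right half-plane. We use von Neumann's inequality [15]: if $T$ is accretive and $\varphi$ is a scalar or matrix-valued rational function bounded on $\mathbb H$, then $\|\varphi(T)\|\le\sup_{\mathbb H}\|\varphi\|$. Applied to $(1-\varphi)/(1+\varphi)$, it shows that $\varphi(T)$ is accretive if $\varphi$ is scalar and $\operatorname{Re}\varphi\ge0$ on $\mathbb H$.

The reverse Bessel polynomials are defined by $\theta_0=1$, $\theta_1=1+z$, and $\theta_j=(2j-1)\theta_{j-1}+z^2\theta_{j-2}$. We need three classical facts [3], [12, section 10.49]. They have no zeros in $\mathbb H$, they satisfy $\theta_j'=\theta_j-z\theta_{j-1}$, and for real $y\neq0$
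$$m_j(y):=\frac{|\theta_j(iy)|^2}{y^{2j}}=\sum_{k=0}^j\frac{(2k)!\,(j+k)!}{4^k(k!)^2(j-k)!}\,y^{-2k}. \tag{2}$$
We put $\omega_0:=1$, $\phi_0:=0$, and for $j\geq1$
$$\omega_j:=\frac{z\theta_{j-1}}{\theta_j},\qquad \phi_j:=j-\frac{z\theta_j'}{\theta_j}=j-z+z\omega_j.$$
The recurrence gives
$$z/\omega_j=2j-1+z\omega_{j-1}=z+j+\phi_{j-1}. \tag{3}$$

LEMMA 3.1. *On $\mathbb H$ we have $|\omega_j|\le1$, $\operatorname{Re}\omega_j\ge0$, $|\phi_j|\le j$, and $\operatorname{Re}\phi_j\ge0$. For $j\ge1$ and $z=iy\ne0$,*
$$|\omega_j|^2=\frac{m_{j-1}}{m_j},\qquad\operatorname{Re}\omega_j=\frac1{m_j},\qquad\operatorname{Re}\frac1{\omega_j}=\frac1{m_{j-1}},\qquad\operatorname{Re}\phi_j=-\frac{y\,m_j'}{2m_j}. \tag{4}$$

*Proof.* The first and last identities follow from the definitions. By (3), $\operatorname{Re}(1/\omega_j)=\operatorname{Re}\omega_{j-1}$ on the imaginary axis, and the other two identities follow by induction.

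The functions are bounded and analytic on $\mathbb H$, so it suffices to prove the inequalities on the axis. By (2), $m_{j-1}\le m_j$ and $ym_j'<0$. This gives all of them except $|\phi_j|\le j$. For that one, (3) yields
$$\frac1{j-\phi_j}=\frac1z+\frac1{j+\phi_{j-1}}.$$
For $g\ne0$, the inequality $|g-j|\le j$ is equivalent to $\operatorname{Re}(1/g)\ge1/(2j)$. Hence $|\phi_{j-1}|\le j-1$ implies $|\phi_j|\le j$. □

We now define
$$R:=\frac1\nu\phi_{\nu-1}(\nu T),\qquad H:=I+T+R,\qquad\Omega:=TH^{-1}=\omega_\nu(\nu T),$$
where the last equality is (3). By Lemma 3.1, $R$ and $\Omega$ are accretive, $\|\Omega\|\le1$, and $\|R\|\le(s-2)/(s-1)$.

LEMMA 3.2. *The leading $(s-2)\times(s-2)$ block submatrix of $K$ is regular. Eliminating it leaves, for $u:=\beta x_\nu$ and $v:=x_s$, the system*
$$\begin{pmatrix}H&-(T-T_A)\\T-T_B&I+T_C\end{pmatrix}\begin{pmatrix}u\\v\end{pmatrix}=\begin{pmatrix}g_1\\g_2\end{pmatrix}, \tag{5}$$
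*with $g_2=f_s$. We have $\|u\|^2+\|v\|^2\le\|x\|^2$. If the first $s-2$ blocks of $f$ vanish, then $g_1=f_\nu/\beta$ and*
$$\|x\|^2\le\nu\|u\|^2+\|v\|^2. \tag{6}$$

*Proof.* With $z=\nu T$, the first $\nu$ pivots satisfy $H_1=1+z$ and $H_{j+1}=1+z^2/((4j^2-1)H_j)$. Thus $(2j-1)H_j=\theta_j/\theta_{j-1}$, which is regular. By (3), $H_\nu=\beta^2H$. Dividing row $\nu$ by $\beta$ gives (5). The first inequality holds because $\beta\le1$.

For a vanishing right-hand side, back substitution reads
$$x_j=\sqrt{\tfrac{2j-1}{2j+1}}\;\omega_j(\nu T)\,x_{j+1},\qquad j<\nu.$$
Hence $\|x_j\|^2\le(2j-1)\|u\|^2/\nu$ for $j\le\nu$, and summation gives (6). □

In particular, (6) bounds the error in $x$ caused by errors in $u$ and $v$. The number of stages enters the matrix of (5) only through the contraction $R$, which vanishes for $s=2$.

A rational function of $T$ without poles in $\mathbb H$ can be applied with a number of operations proportional to its degree. The elimination and the back substitution therefore cost $O(1)$ operations.

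## 4. Iterations independent of stiffness.

For both IIIA and IIIB, the preconditioner of [6] takes $I$ as its last pivot. For their combination the exact last pivot is $I+T_AH^{-1}T_B$, which is unbounded already for scalars $T_A=T_B\to\infty$. We therefore treat the last two pivots together. For $s=2$ the construction for AB is the Peaceman–Rachford factorization [13].

THEOREM 4.1. *Let $\mathcal M$ be AB, AC, or BC, and let the $T_m$ be accretive. Then $K$ is regular. The iterations (7), (8), (9) below, started from zero and followed by back substitution, satisfy after $k\ge1$ steps*
$$\|\hat x-x\|\le\sqrt{s+3}\;q^k\|x\|,\qquad q=\begin{cases}\min\{\frac{s-2}{s-1},\frac{11}{13}\}&\text{for AB},\\[2pt] 1/\sqrt2&\text{for AC and BC}.\end{cases}$$
*They use $s$ shifted matrices, which can be decomposed independently, and one solve with each per step.*

*Proof.* We write $\delta u,\delta v,\delta w$ for errors.

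*The pair AB.* With $w:=u-v$, (5) is equivalent to
$$(I+T_B)w+Ru=g_1-g_2,\qquad(I+T_A)u-w=g_2.$$
We iterate
$$(I+T_B)w_k=g_1-g_2-Ru_k,\qquad u_{k+1}=(1-a)u_k+a(I+T_A)^{-1}(g_2+w_k). \tag{7}$$
The error matrix is $(1-a)I-aFR$, where $F:=(I+T_A)^{-1}(I+T_B)^{-1}$. For $a=1$ its norm is at most $(s-2)/(s-1)$.

For a bound uniform in $s$ we use the standard estimate for a product of averaged maps [11]. Each resolvent $Y=(I+T_m)^{-1}$ satisfies $\|Yp\|^2+\|p-Yp\|^2\le\|p\|^2$. Applying this twice gives $\|Fp\|^2+\frac12\|p-Fp\|^2\le\|p\|^2$, which is equivalent to $\|F-\frac13I\|\le\frac23$. For $a=9/13$ the error matrix is
$$\tfrac1{13}(4I-3R)-\tfrac9{13}\big(F-\tfrac13I\big)R.$$
Since $R$ is an accretive contraction, $\|4I-3R\|\le5$. The norm is therefore at most $11/13$. We take the better of the two values of $a$. As $\|\delta w\|\le\|\delta u\|$, we have $\|\delta v\|\le2\|\delta u\|$, and (6) gives the stated bound.

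*The pair AC.* Replacing the first row of (5) by the sum of both rows leads to the iteration
$$(H+T)u_k=g_1+g_2-v_k,\qquad(I+T_C)v_{k+1}=g_2-Tu_k. \tag{8}$$
The error matrix is $(I+T_C)^{-1}\Omega(I+\Omega)^{-1}$. By Lemma 3.1,
$$\Big|\frac{\omega_\nu}{1+\omega_\nu}\Big|^2\le\frac{|\omega_\nu|^2}{1+|\omega_\nu|^2}\le\frac12\quad\text{on }\mathbb H,$$
so its norm is at most $1/\sqrt2$. Since $H+T-I$ is accretive, $\|\delta u\|\le\|\delta v\|$, and (6) applies.

*The pair BC.* With $w:=u+v$ we iterate
$$(H+T)u_k=g_1+Tw_k,\qquad(I+T_C)w_{k+1}=g_2+u_k. \tag{9}$$
The error matrix is the same as for (8). Here $\delta u=\Omega(I+\Omega)^{-1}\delta w$, $\delta v=(I+\Omega)^{-1}\delta w$, and $\|w\|^2\le2\|x\|^2$. Again (6) gives the bound.

In each case the contraction property implies that $K$ is regular. It remains to count the matrices.

For AB, computing $g_1-Ru_k$ takes one solve with the leading block submatrix $K_0$ of order $s-2$. This is the system of the $(s-2)$-stage Gauss method. For AC and BC, computing $u_k$ takes one solve with the leading block submatrix of order $s-1$, with $\beta^2T$ added to its last diagonal block. We again call this matrix $K_0$; it is the system of the $(s-1)$-stage Radau method. In both cases the same solve performs the back substitution.

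The matrix $K_0$ involves only $T$ and is regular for every accretive $T$. Triangularizing its coefficient matrix reduces a solve with $K_0$ to $s-2$ or $s-1$ shifted solves, respectively. Adding $I+T_A$ and $I+T_B$, or $I+T_C$, gives $s$ in total. □

REMARK 4.2. The shifts for $K_0$ are complex in general, but this can be avoided. For scalar $T=t$, the matrix $K_0^{-1}$ is an analytic function of $\mu=1/(1+t)$ on the closed disk $|\mu-\frac12|\le\frac12$. So for every $\eta>0$ there is a real matrix polynomial $Q_0$ in $(I+T)^{-1}$ with $\|(I+T)^2(Q_0-K_0^{-1})\|\le\eta$ for all accretive $T$.

The right-hand sides for $K_0$ are polynomials of degree at most one in $T$, applied to blocks of $x$ and to the current iterate. The results are multiplied by $T$ at most once. Replacing $K_0^{-1}$ by $Q_0$ thus perturbs each step by $O(\eta)$ relative to these vectors. At most three real decompositions therefore suffice, at a cost that depends on $s$ and on the accuracy but not on $\Lambda$.

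## 5. The remaining combinations.

We define
$$d:=1\ \text{ for ABC and CD},\qquad d:=2s-3\ \text{ for AD and BD}. \tag{10}$$

We need two further consequences of Lemma 3.1. First, let $\psi(t):=\nu/\phi_\nu(\nu t)$. By (2) and (4), $\operatorname{Re}\phi_\nu(iy)\asymp(1+y^2)^{-1}$, so $\phi_\nu$ has no zero in $\mathbb H$. Moreover $z\phi_\nu(z)$ has a positive limit at infinity. Hence, for some $\kappa>0$,
$$\psi(t)=\kappa t+\psi_0(t),\qquad|\psi_0|\le C\quad\text{and}\quad\operatorname{Re}\psi_0\ge c\quad\text{on }\mathbb H. \tag{11}$$
The last inequality holds on the imaginary axis because $|\phi_\nu(iy)|^2\asymp(1+y^2)^{-1}$, and it extends to $\mathbb H$ by the minimum principle.

Second, $m_j\asymp(1+y^{-2})^j$ for $j\le\nu$, so (4) gives $\operatorname{Re}\omega_\nu\ge c|\omega_\nu|^{2\nu}$ on the axis. The column $(1-\omega_\nu,\,2\sqrt c\,\omega_\nu^\nu)^T/(1+\omega_\nu)$ thus has norm at most $1$ on $\mathbb H$. Von Neumann's inequality, applied to the vector $(I+\Omega)p$, yields
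$$\operatorname{Re}\langle\Omega p,p\rangle\ge c\|\Omega^\nu p\|^2. \tag{12}$$

THEOREM 5.1. *For ABC, CD, AD, and BD with accretive data of stiffness $\Lambda$, the matrix $K$ is regular. Relative error $\varepsilon\le\frac12$ can be reached with $O(\Lambda\log(1/\varepsilon))$ operations for ABC, and with $O(\Lambda^d\log(\Lambda/\varepsilon))$ operations in the other three cases.*

*Proof.* For ABC, the sum and the difference of the rows of (5) form the matrix
$$Z=\begin{pmatrix}I+R+2T_A+T_B+2T_C&I-T_B\\-I-R-T_B&I+T_B+2T_C\end{pmatrix}.$$
The real part of its quadratic form is
$$\|u\|^2+\|v\|^2+\operatorname{Re}\big[\langle Ru,u-v\rangle+2\langle T_Au,u\rangle+\langle T_B(u-v),u-v\rangle+2\langle T_Cu,u\rangle+2\langle T_Cv,v\rangle\big]. \tag{13}$$
This is at least $\frac12(\|u\|^2+\|v\|^2)$, because $R$ is an accretive contraction. So $Z$ is regular and $\|e^{-3Z}\|\le e^{-3/2}<\frac14$. Since $\|Z\|\lesssim\Lambda$, a Taylor polynomial of $e^{-3Z}$ of degree $O(\Lambda)$ has norm at most $\frac12$. Its constant term is $I$, so it is the error matrix of a polynomial iteration. Repeating this iteration and using (6) proves the claim.

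In the other cases (5) reduces to $(I+FG)\xi=g$, with $F,G$ accretive and $\|G\|\lesssim\Lambda$, as follows.

- For AD, eliminating $u$ gives $F=\Omega$, $G=T_D$, and $\xi=v$.
- For BD, eliminating $v$ and multiplying by $H^{-1}$ gives $F=\Omega$, $G=T_D$, and $\xi=u$.
- For CD, eliminating $u$ gives the matrix $I+T_C+T\Omega=T+T_C+\psi(T)^{-1}$. We take $F=T+T_C$, $G=\psi(T)$, and $\xi=G^{-1}v$.

In each case $\|\xi\|\le\|x\|$, and recovering $x$ amplifies an error in $\xi$ by $O(\Lambda)$.

Choose $\rho\asymp\Lambda$ so that $\rho\ge3\|G\|$ for all the data considered. We apply Richardson's iteration with the preconditioner $(I+\rho F)(I+G/\rho)$, which is the Douglas–Rachford method [9]. A step costs $O(1)$ operations.

Let $e$ be the current error, let $y:=(I+G/\rho)e$, and let $y^+$ be the next value of $y$. Then $\|e\|\le\|y\|\le\frac43\|e\|$ and $(I+\rho F)y^+=(\rho F+G/\rho)e$. The vector $p:=e-y^+$ satisfies
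$$\rho Fp=y^+-Ge/\rho,\qquad y-y^+=p+Ge/\rho. \tag{14}$$
Expanding $\operatorname{Re}\langle y^+,y-y^+\rangle$ gives
$$\|y\|^2-\|y^+\|^2=\|y-y^+\|^2+2\rho\operatorname{Re}\langle Fp,p\rangle+\frac2\rho\operatorname{Re}\langle Ge,e\rangle. \tag{15}$$
All three terms are nonnegative. We claim that their sum is $\gtrsim\Lambda^{-d}\|y\|^2$. For CD this follows from (11).

For AD and BD we may assume $\|y-y^+\|\le\|y\|/3$. Then (14) gives $\|p\|\le\|y\|$ and $\|Fp\|\ge\|y\|/(3\rho)$. Kato's inequality [8] states that $\|Fw\|^2\le2\|w\|\|F^2w\|$ for accretive $F$ and every $w$. Applying it to $w=p,Fp,\dots$ gives $\|F^\nu p\|\gtrsim\rho^{-\nu}\|y\|$. By (12), the middle term of (15) is $\gtrsim\rho^{1-2\nu}\|y\|^2$, and $2\nu-1=d$.

Each step therefore contracts $y$ by a factor $1-c\Lambda^{-d}$. This proves both the regularity and the operation count. □

REMARK 5.2. The combination ABC becomes easy if $T_C$ is symmetric. In the variables $(u,u-v)$, the form (13) belongs to $\operatorname{diag}(2T_A,T_B)+E$, where $E$ is bounded and coercive in the norm given by $I+T_C$, with absolute constants. For a large enough absolute constant $a$, Richardson's iteration with the preconditioner $\operatorname{diag}(2T_A,T_B)+aI_2\otimes(I+T_C)$ then contracts in that norm, uniformly in $s$ and $\Lambda$.

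THEOREM 5.3. *If $\mathcal M$ contains D and at least two other methods, then $K$ is singular for some real skew-symmetric $2\times2$ matrices $T_m$.*

*Proof.* It suffices to find purely imaginary scalars for which (5) is singular.

For ABD, let $H_0:=(2\nu-1)/\nu$ be the value of $H$ at $T=0$. Take $T_A=T_B=i\sqrt{H_0}$ and $T_D=-2T_A$. The determinant is $H_0+T_AT_B=0$.

For ACD and BCD, the determinant is $H\,[1+T_C+\Omega(T_C+T_D)]$. Choose a small imaginary $T\neq0$, so that $\operatorname{Im}\Omega\ne0$, and prescribe $T_C+T_D=i/\operatorname{Im}\Omega$. Then $1+\Omega(T_C+T_D)$ is imaginary, and we choose $T_C$ to cancel it. The prescribed sums determine $T_D$ and the third term. □

## 6. Lower bounds.

THEOREM 6.1. *Let $\mathcal M$ be ABC, CD, AD, or BD, and let $d$ be given by (10). Fix $\Lambda\ge2$, an integer $N\ge0$, and a finite list of shifted matrices. There are real skew-symmetric $T_m$ with $\|T_m\|\le\Lambda$ and a real $f\ne0$ such that every $\hat x$ obtainable with at most $N$ operations satisfies*
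$$\|\hat x-x\|^2\ge\Big(1-C\sqrt{(N+1)/\Lambda^d}\Big)\|x\|^2. \tag{16}$$
*The constant $C$ depends only on $s$.*

We construct a family of problems whose solutions are concentrated within a distance of order $\Lambda^{-d}$ from a hypersurface in parameter space. We then show that no shifted matrix is nearly singular on much of this hypersurface. As a result, vectors formed with few operations cannot concentrate there. We may assume that $\Lambda$ is large, since otherwise (16) is trivial for large $C$.

### 6.1. A family of resonant problems.

Let $P$ and $S$ be real symmetric $2\times2$ matrices, with the spectrum of $P$ in $[1,4]$. Put $\lambda:=\Lambda/C_0$ and $\epsilon:=\lambda^{-d}$. In each case below, the $T_m$ are real linear combinations of $iI,iP,iS$ with coefficients $O(\lambda)$. We choose $C_0$ so that these formulas give $\|T_m\|\le\Lambda$ whenever $\|P\|,\|S\|\le8$. The right-hand side $f$ has one nonzero block.

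*ABC.* Take $T_A=2i\lambda(P-I)$, $T_B=i\lambda(2I-S)$, and $T_C=i\lambda(S-I)$, with nonzero block $f_s$. Then $T=i\lambda(2P-I)$ and $R=O(1/\lambda)$. With $\xi:=u+v$, (5) becomes
$$u=i\lambda(H+i\lambda I)^{-1}\xi,\qquad(T_A-I)u+(I+T_C)\xi=f_s.$$
Thus $(iS+\sigma(P))\xi=f_s/\lambda$, where
$$\sigma(p)=\frac1\lambda-i+i\,\frac{2i\lambda(p-1)-1}{2i\lambda p+1+O(1/\lambda)}=-\frac ip+\frac{2p^2-2p+1}{2p^2\lambda}+O(\lambda^{-2}).$$

*CD.* Prescribe $T=i\lambda P/\kappa$ and $T+T_C=iS/\lambda$, with nonzero block $f_s$. Then $u=\Omega v$, and $\xi:=v$ satisfies $(iS+\sigma(P))\xi=\lambda f_s$, where
$$\sigma(p)=\frac\lambda{i\lambda p+\psi_0(i\lambda p/\kappa)}.$$

*AD and BD.* Prescribe $T=iH_0P/\lambda$ and $T_D=i\lambda S$, and put
$$\sigma(p):=\frac1{\lambda\,\omega_\nu(i\nu H_0p/\lambda)}.$$
For BD the nonzero block is $f_s$. Then $v=\Omega^{-1}u$, and $\xi:=u$ satisfies $(iS+\sigma(P))\xi=f_s/\lambda$. For AD the nonzero block is $f_\nu$. Then $u=-T^{-1}v$, and $\xi:=v$ satisfies $(iS+\sigma(P))\xi=-f_\nu/(\beta\lambda)$. By (4) and (2),
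$$\operatorname{Re}\sigma(p)=\frac1{\lambda\,m_{\nu-1}(\nu H_0p/\lambda)}\asymp\lambda^{-(2s-3)}.$$

All four cases have the following properties, which for CD follow from (11).

1. As $\lambda\to\infty$, the rational function $\sigma$ tends to $-i/p$ uniformly in a complex neighborhood of $[1,4]$. Hence it converges with all derivatives on $[1,4]$.
2. On $[1,4]$ we have $\operatorname{Re}\sigma\asymp\epsilon$.
3. By Lemma 3.2, $\|x\|\asymp\|\xi\|$ for ABC and CD, and $\|x\|\asymp\lambda\|\xi\|$ for AD and BD.

Let $\chi:=-\operatorname{Im}\sigma$ on $[1,4]$, and let $e_\pm:=(1,\pm1)^T/\sqrt2$. For $\mathbf p=(p_1,p_2,p_3)$ in $U:=[1,2]\times[3,4]\times[1,2]$ and $\tau\in[-1,1]$, we choose
$$P=\operatorname{diag}(p_1,p_2),\qquad S=\chi(P)+p_3e_+e_+^T+\tau e_-e_-^T. \tag{17}$$
Both matrices have norm at most $4$. In the basis $e_+,e_-$,
$$iS+\sigma(P)=i\operatorname{diag}(p_3,\tau)+\Gamma,\qquad c\epsilon I\le\Gamma\le C\epsilon I.$$
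For the right-hand side $e_-$, the solution has components
$$\xi_-=\frac1{i\tau+\Gamma_{22}+O(\epsilon^2)},\qquad\xi_+=O(\epsilon)\,\xi_-.$$
We take the nonzero block of $f$ to be a suitable multiple of $e_-$, independent of $\mathbf p$ and $\tau$. We then have, uniformly,
$$\|x(\mathbf p,\tau)\|^2\asymp\frac\epsilon{\tau^2+\epsilon^2}. \tag{18}$$

### 6.2. Shifted matrices on this family.

On the family (17), a shifted matrix has the form $L=\alpha_0I+\alpha_1P+\alpha_2S$. Its determinant $\Delta(\mathbf p,\tau)$ is affine in $\tau$. The next lemma averages over parameters, in the spirit of Wegner's estimate [17]. This is where we use that $P$ and $S$ do not commute.

LEMMA 6.2. *There is $\tau_0\in(0,\frac14]$ such that, for all large $\lambda$ and all shifted matrices, $\Delta$ has no zero on $U\times[-1,1]$ and*
$$\int_U\Big|\operatorname{Im}\frac{\partial_\tau\Delta}{\Delta}\Big|\,d\mathbf p\le C\qquad\text{for }|\tau|\le\tau_0.$$

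*Proof.* Replace $P$ and $S$ by real scalars in the formulas for $T_m$. By Definition 2.1, the compact convex set $\{\alpha_0+\alpha_1a+\alpha_2b:\ a,b\in[-8,8]\}$ does not contain $0$. After multiplying $L$ by a constant, we may assume that this set lies in the open upper half-plane and that $\sum_j|\alpha_j|^2=1$. Then
$$\eta:=\operatorname{Im}\alpha_0>8\,(|\operatorname{Im}\alpha_1|+|\operatorname{Im}\alpha_2|),\qquad\frac{L-L^*}{2i}\ge\frac\eta2I.$$
The smaller singular value of $L$ is therefore at least $\eta/2$, and $\Delta\ne0$.

For $|\tau|\le\frac14$ we have $S_{12}\ge\frac38$ and $p_2-p_1\ge1$. Thus $I,P,S$ are uniformly linearly independent, $\|L\|\gtrsim1$, and $|\Delta|\gtrsim\eta$. Both $\Delta$ and $\partial_\tau\Delta$ are bounded and have imaginary parts $O(\eta)$. The integrand is consequently $\lesssim\eta/|\Delta|^2$.

We next show that
$$\operatorname{vol}\{\mathbf p\in U:\ |\Delta|\le r\}\lesssim r\qquad\text{for all }r>0. \tag{19}$$
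Consider first the limiting case $\tau=0$, $\chi(p)=1/p$. With $\ell(p):=\alpha_0+\alpha_1p+\alpha_2/p$,
$$\Delta=\ell(p_1)\ell(p_2)+\tfrac12\alpha_2p_3\big(\ell(p_1)+\ell(p_2)\big).$$
We check that $\Delta$ and $\nabla_{\mathbf p}\Delta$ have no common zero.

- If $\alpha_2=0$ and, say, $\ell(p_1)=0$, then $\partial_{p_1}\Delta=\alpha_1\ell(p_2)\ne0$.
- If $\alpha_2\ne0$ and $\Delta=\partial_{p_3}\Delta=0$, then $\ell(p_1)=\ell(p_2)=0$. These are distinct roots of the nonzero polynomial $p\,\ell(p)$ of degree at most two, so they are simple. Hence $\partial_{p_1}\Delta=\frac12\alpha_2p_3\ell'(p_1)\ne0$.

By compactness of $U$ and of the unit sphere of coefficients, $|\Delta|+|\nabla_{\mathbf p}\Delta|\gtrsim1$. This persists for $|\tau|\le\tau_0$ and large $\lambda$, and the second derivatives stay bounded. We can therefore divide $U$ into a fixed number of cubes on each of which either $|\Delta|$, or one partial derivative of $\operatorname{Re}\Delta$ or $\operatorname{Im}\Delta$, is bounded away from zero. Fubini's theorem gives (19).

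Finally, (19) and $|\Delta|\ge c\eta$ yield
$$\int_U\frac\eta{|\Delta|^2}\,d\mathbf p\lesssim\eta\int_{c\eta}^\infty\frac{dr}{r^2}\lesssim1.\qquad\square$$

### 6.3. Concentration of rational functions.

Let $d\mu:=d\tau/(\pi\sqrt{1-\tau^2})$ on $[-1,1]$. The following is a Christoffel function estimate of classical type.

LEMMA 6.3. *Let $\Delta_1,\dots,\Delta_k$, with $k\le N$, be affine functions without zeros in $[-1,1]$. Let $y=Q/(\Delta_1\cdots\Delta_k)$, where $Q$ is a polynomial of degree at most $N$. Then for $|\tau|\le\frac14$,*
$$|y(\tau)|^2\lesssim\Big(N+1+\sum_{l=1}^k\Big|\operatorname{Im}\frac{\Delta_l'(\tau)}{\Delta_l(\tau)}\Big|\Big)\int|y|^2\,d\mu.$$

*Proof.* We discard constant factors $\Delta_l$. Write $\tau=(z+z^{-1})/2$ with $|z|=1$, and write the zero of $\Delta_l$ as $\tau_l=(z_l+z_l^{-1})/2$ with $0<|z_l|<1$. Then
$$2|z_l|\,|\tau-\tau_l|=|z-z_l|\,|z-\bar z_l|. \tag{20}$$
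Let $a_0,\dots,a_{2N}$ consist of the numbers $z_l,\bar z_l$, completed by zeros. By (20), $|y(\tau)|=|Y(z)|$, where $Y$ is a polynomial of degree at most $2N$ divided by $\prod_j(1-\bar a_jz)$.

On the unit circle with normalized arc length, the space of such $Y$ has the orthonormal Takenaka–Malmquist basis [16]
$$\frac{\sqrt{1-|a_j|^2}}{1-\bar a_jz}\prod_{l<j}\frac{z-a_l}{1-\bar a_lz},\qquad 0\le j\le 2N.$$
The Cauchy–Schwarz inequality gives
$$|y(\tau)|^2\le\sum_j\frac{1-|a_j|^2}{|z-a_j|^2}\int|y|^2\,d\mu.$$

By (20), both $|z-z_l|$ and $|z-\bar z_l|$ are at least $|z_l||\tau-\tau_l|$. They are also at least $1-|z_l|$. If $|\tau_l|>\frac12$, the two corresponding terms of the sum are therefore bounded. If $|\tau_l|\le\frac12$, then $|z_l|\gtrsim1$ and $|\cos\arg z_l|\le\frac12$, so $1-|z_l|\lesssim|\operatorname{Im}\tau_l|$. The two terms are then
$$\lesssim\frac{|\operatorname{Im}\tau_l|}{|\tau-\tau_l|^2}=\Big|\operatorname{Im}\frac{\Delta_l'(\tau)}{\Delta_l(\tau)}\Big|.\qquad\square$$

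### 6.4. Proof of Theorem 6.1.

We first let the $T_m$ act by multiplication on $L^2(U\times[-1,1],\,d\mathbf p\,d\mu;\,\mathbb C^2)$. On this single problem, any run of an algorithm is some sequence of operations and scalars. Let $\Delta_1,\dots,\Delta_k$ be the determinants of its solves, with repetitions.

The matrices $T_m$ and the adjugates of the shifted matrices are affine in $\tau$, and $f$ is constant. By induction on the operations, for fixed $\mathbf p$ every component of every computed vector has the form required in Lemma 6.3. Let $\hat x$ be any square-integrable function with this property.

By (18), for every $\mathbf p$ and $0<\delta\le\tau_0$,
$$\int\|x\|^2\,d\mu\asymp1,\qquad\int_{|\tau|>\delta}\|x\|^2\,d\mu\lesssim\frac\epsilon\delta.$$
Let $w(\mathbf p,\tau)$ denote the factor in parentheses in Lemma 6.3. Splitting the integral at $|\tau|=\delta$ gives
$$\Big|\int\langle\hat x,x\rangle\,d\mu\Big|^2\lesssim\Big(\int_{-\delta}^\delta w(\mathbf p,\tau)\,d\tau+\frac\epsilon\delta\Big)\int\|\hat x\|^2\,d\mu.$$
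By Lemma 6.2, $\int_Uw\,d\mathbf p\lesssim N+1$ for $|\tau|\le\tau_0$. The Cauchy–Schwarz inequality in $\mathbf p$ now yields, in the whole space,
$$|\langle\hat x,x\rangle|^2\lesssim\Big((N+1)\delta+\frac\epsilon\delta\Big)\|\hat x\|^2\|x\|^2.$$
We take $\delta=\sqrt{\epsilon/(N+1)}$, which is at most $\tau_0$ for large $\Lambda$. For $\hat x\neq0$ we have $\|\hat x-x\|^2\ge\|x\|^2-|\langle\hat x,x\rangle|^2/\|\hat x\|^2$, and (16) follows.

We next pass to finite dimension. We enlarge the list by the shifted matrices with conjugate coefficients. There remain finitely many possible sequences $\Delta_1,\dots,\Delta_k$. For each of them we have bounded from below
$$\int_U\operatorname{dist}\big(x(\mathbf p,\cdot),V_{\mathbf p}\big)^2\,d\mathbf p, \tag{21}$$
where $V_{\mathbf p}\subset L^2(\mu)^{2s}$ is spanned componentwise by $\tau^j/\prod_l\Delta_l$, $0\le j\le N$.

These basis functions and $x$ are continuous on $U\times[-1,1]$, and the Gram matrices are positive definite uniformly in $\mathbf p$. Thus (21) and $\|x\|^2$ converge when $d\mathbf p$ and $\mu$ are replaced by convergent quadrature rules with positive weights. For sufficiently fine rules, (16) holds for all the sequences at once, with a larger $C$. The $T_m$ are now block diagonal and skew-Hermitian, and the square roots of the weights can be absorbed into $f$.

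Finally, separating real and imaginary parts gives a real skew-symmetric problem. It is unitarily equivalent to the direct sum of the complex problem and its conjugate. The enlarged list is closed under conjugation, so (16) holds on both summands and hence on their sum. □

COROLLARY 6.4. *In the four cases of Theorem 6.1, let a preconditioner $Q$ be applied by an algorithm with $N$ operations whose choices and scalars do not depend on the data. Then*
$$\operatorname{cond}_2(QK)\gtrsim\frac{\Lambda^d}{N+1}$$
*for some real skew-symmetric data of stiffness $\Lambda$.*

*Proof.* For skew-symmetric data, the adjoint of a shifted matrix is again a shifted matrix. Running the algorithm backwards applies $Q^*$ with $N$ operations. If $QK$ is regular, Chebyshev iteration on the normal equations of $QKx=Qf$ halves the error with $O((N+1)\operatorname{cond}_2(QK))$ operations. Now apply Theorem 6.1 with $\lfloor c\Lambda^d\rfloor$ operations, for small $c$, and with the list enlarged by the adjoints. □

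## 7. Conclusion.

For dissipative splittings, a stiffness-independent iteration with $s$ independent decompositions exists for the pairs IIIA–IIIB, IIIA–IIIC, and IIIB–IIIC, and its convergence factor is bounded away from $1$ for all orders. For every other combination of two or more of the four families, no algorithm built from products and shifted solves has a worst-case cost independent of stiffness, however many decompositions it uses. Where these systems are always regular, the exponents are exactly $1$ and $2s-3$.

For the three pairs containing IIID, a factor $\log\Lambda$ remains between our upper and lower bounds. The lower bounds concern the worst case: the examples are oscillatory, and those involving IIID have nearly proportional terms of opposite sign. Narrower classes of problems can be easier, as Remark 5.2 shows.
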